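\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cost}{cost}

\title{\normalfont Near-Tight Sequential Confidence Intervals for Every H\"older Kernel}
\author{Claude}
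\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the minimax width of online confidence intervals in kernel
regression for each individual kernel. \citet{hu2026tight} constructed a
kernel for which the standard width, of order $\sqrt{\gamma_n}$ with
$\gamma_n$ the maximal information gain, is optimal. We show that the width
of any H\"older continuous kernel with positive diagonal is governed by a
different deterministic quantity $\Lambda_n$, the largest leverage-weighted
sum of absolute posterior correlations between a test point and a design of
mass $n$. For a fixed norm bound, noise level, regularization and confidence
level, the minimax width $\rho_n^*$ satisfies
\[
\Lambda_{n/10}-O(\sqrt{\log n})\ \lesssim\ \rho_n^*\ \lesssim\ (1+\Lambda_n)\log^5n .
\]
The lower bound holds at a prespecified point and uses only two batches of
observations. The characterization recovers the sharp rate of
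\citet{hu2026tight} and extends it to additive Mat\'ern kernels. It also
shows that information gain does not determine the width: among kernels with
$\gamma_n=\widetilde\Theta(\sqrt n)$, every growth exponent in $[0,1/4]$
occurs. For the kernel $\exp(-\|x-x'\|_1)$, the width is polylogarithmic in
one dimension and $\widetilde\Theta(n^{1/4})$ in all higher dimensions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Optimistic algorithms for kernelized bandits choose their actions from a
confidence band around a kernel ridge regression estimate
\citep{srinivas2010gaussian,chowdhury2017kernelized}. Their standard regret
bounds are proportional to the width of this band, which must remain valid
even though the sampling points depend on earlier noise.

In the underlying statistical problem, a function $f$ has norm at most $B$ in
the reproducing kernel Hilbert space (RKHS) $\Hk$ of a known kernel $k$ on a
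compact set $\X\subset\RR^d$. The data are
\[
y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n,
\]
where the noise is $R$-sub-Gaussian and each $x_i$ is chosen after the earlier
responses have been seen. A Gaussian process (GP) with covariance $k$ and
nominal noise variance $\lambda^2$ supplies a posterior mean $\mu_n$ and a
posterior standard deviation $\sigma_n$. The minimax width $\rho_n^*(\delta)$
is the least $\rho$ for which the band
\begin{equation}
\label{eq:band}
|f(x)-\mu_n(x)|\le\rho\,\sigma_n(x)\quad\text{for all }x\in\X
\end{equation}
has coverage $1-\delta$ under every such function, noise law and sampling rule.

Self-normalized concentration gives
$\rho_n^*(\delta)\le B+(R/\lambda)\sqrt{\gamma_n+2\log(1/\delta)}$, where
$\gamma_n$ is the maximal information gain
\citep{abbasi2013thesis,durand2018streaming}. For a design fixed in advance, a
logarithmic term can replace $\gamma_n$, and \citet{vakili2021open} asked for
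the correct growth rate under adaptive sampling. Following a continuous-time
construction of \citet{lattimore2023lower}, \citet{hu2026tight} proved that
the self-normalized bound is sharp for the sum of a linear kernel and a
periodic Sobolev kernel. This settles the worst case over kernels. Their
design, however, acts through the linear summand, so it does not tell us what
width is needed for the kernel chosen in a given application.

\begin{center}
\emph{For a given kernel, how fast must the width grow, and which property of
the kernel decides this?}
\end{center}

We answer this question, up to logarithmic factors and a constant factor in the
sample size, for every H\"older continuous kernel with positive diagonal and
$\dim\Hk\ge2$. For a weighted design $w$, let $\ell_w(z)$ be the ridge leverage
of a design point $z$, and let $r_w(x,z)$ be the posterior correlation between
$x$ and $z$. We introduce the \emph{correlated leverage}
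\[
\Lambda_n:=\sup_{|w|\le n}\ \sup_{x\in\X}\ \sum_z\ell_w(z)\,|r_w(x,z)|,
\]
where $|w|$ is the total weight. Like $\gamma_n$, it is defined through kernel
matrices alone and involves neither noise nor sampling rules. Our main result
is that, for absolute constants $c,C>0$, all large $n$ and all
$\delta\in(0,1/4]$,
\begin{align*}
\rho_n^*(\delta)&\ge c\left[B+\frac R\lambda\left(\big(\Lambda_{n/10}-600\sqrt{\log n}\big)_++\sqrt{\log\tfrac1\delta}\right)\right],\\
\rho_n^*(\delta)&\le B+\frac{CR}\lambda\left((1+\Lambda_n)\log^5n+\sqrt{\log\tfrac1\delta}\right).
\end{align*}
In particular, $\rho_n^*(\delta)$ and $1+\Lambda_n$ always have the same
polynomial growth exponent.

The lower bound has no multiplicative logarithmic loss. It therefore recovers
the minimax rate of \citet{hu2026tight} up to constants, and it gives the same
sharp rate for additive Mat\'ern kernels, which are stationary and have no
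linear summand. The upper bound is a new confidence band. Since
$\Lambda_n\lesssim\sqrt{\gamma_n}$, it is at worst logarithmically wider than
the self-normalized band, and for some kernels it is narrower by a power of
$n$. Finally, our lower bound looks at the data only once. Thus, for every
kernel in the class, two batches cause nearly as much inflation as
unrestricted adaptivity.

\paragraph{Notation:}
We write $[n]=\{1,\ldots,n\}$ and $u_+=\max\{u,0\}$, and we set $\sgn(0)=1$.
Unless a dependence is stated, $c$ and $C$ are absolute positive constants that
may change from line to line. The phrase ``for large $n$'' means $n\ge n_0$,
where $n_0$ depends only on $(k,\X,\lambda)$. The symbols $\lesssim$ and
$\asymp$ suppress factors independent of $n$, and $\widetilde\Theta$ also
suppresses powers of $\log n$. In a Hilbert space, $h^{\otimes2}$ is the
operator $u\mapsto\langle h,u\rangle h$, and $\|h\|_A^2=\langle h,Ah\rangle$.

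\section{Literature Review}
\label{sec:related-work}

\paragraph{Online confidence intervals.}
The method of mixtures yields confidence ellipsoids for adaptive linear
regression \citep{abbasi2011improved} and their RKHS counterparts
\citep{abbasi2013thesis,chowdhury2017kernelized,durand2018streaming}. An
ellipsoid controls all linear functionals at once, while \eqref{eq:band}
involves only point evaluations. Our upper bound exploits this difference. Its
proof uses Maurey's empirical method \citep{pisier1981remarques} and chaining
over predictable sequences, as in \citet{rakhlin2015sequential}.

\paragraph{Information gain, leverage and Lebesgue constants.}
\citet{janz2026maximum} find the exact order of the maximal information gain
and effective dimension for Mat\'ern and squared exponential kernels.
\citet{ma2026general} use D-optimal designs to prove a regret lower bound in
terms of $\gamma_n$ for every nonconstant continuous kernel. Our examples show
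that confidence widths admit no analogous lower bound. Ridge leverage scores
were introduced by \citet{alaoui2015fast}. The quantity $\Lambda_n$ is a
variance-weighted Lebesgue constant, maximized over designs; see
\eqref{eq:lebesgue}. Lebesgue constants of kernel ridge regression are used by
\citet{maran2026sharper} to control misspecification, and related sums of
absolute correlations are studied for electrical networks by
\citet{schild2018localization}.

\paragraph{Determinantal sampling.}
Reweighting a random design by its determinant makes the inverse design matrix
unbiased \citep{derezinski2019distributed,derezinski2020exact}. We use this
identity to concentrate a design on points of high leverage. We then apply
rank-one updates under which the inverse is a martingale, a device that
appears in graph sparsification \citep{li2018spectral}.

\paragraph{Lower bounds under adaptive sampling.}
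The idea of biasing least squares by resampling according to the sign of the
observed noise appears in \citet[Chapter~20]{lattimore2020bandit}.
\citet{khamaru2021near} and \citet{lin2023statistical} study the resulting
limits on inference in finite dimension. The closest works to ours are
\citet{lattimore2023lower} and \citet{hu2026tight}, both of which choose the
kernel together with the design. The latter obtain
$\rho_n^*(\delta)\asymp B+(R/\lambda)\sqrt{\gamma_n+\log(1/\delta)}$ for their
kernel and leave the width of other kernel families open. We adopt their
minimax formulation and treat the kernel as given.

\section{Preliminaries}
\label{sec:setup}

This section fixes the class of kernels and the sampling model, recalls the
self-normalized bound, and defines the minimax width.

\paragraph{Kernels.}
We work under the following conditions, which hold for the Mat\'ern and squared
exponential kernels on a cube and for their sums and products.

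\begin{assumption}
\label{ass:kernel}
The set $\X\subset\RR^d$ is compact, and $k$ is a continuous positive
semidefinite kernel on $\X$ with $k(x,x)>0$ for all $x$ and $\dim\Hk\ge2$. The
map $x\mapsto k(\cdot,x)\in\Hk$ is H\"older continuous with some positive
exponent.
\end{assumption}

H\"older continuity is used only in the upper bound. The condition
$\dim\Hk\ge2$ is used only to show that the term $B$ is necessary.

\paragraph{Observation model and online designs.}
The model is that of \citet{vakili2021open}.

\begin{assumption}
\label{ass:model}
We observe $y_i=f(x_i)+\epsilon_i$ with $\|f\|_{\Hk}\le B$. The $\epsilon_i$
are i.i.d.\ and satisfy $\EE e^{u\epsilon_i}\le e^{u^2R^2/2}$ for all
$u\in\RR$. There is a filtration $(\mathcal F_i)$ such that $x_i$ is
$\mathcal F_{i-1}$-measurable, while $\epsilon_i$ is $\mathcal F_i$-measurable
and independent of $\mathcal F_{i-1}$.
\end{assumption}

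A \emph{two-batch design} starts with a deterministic list of points and
selects all remaining points as a function of the responses to that list.

\paragraph{Surrogate GP model and the existing bound.}
With $K_n=[k(x_i,x_j)]_{i,j\in[n]}$ and $k_n(x)=(k(x,x_i))_{i\in[n]}$, let
\begin{gather*}
\mu_n(x)=k_n(x)^\top(K_n+\lambda^2I)^{-1}(y_i)_{i\in[n]},\qquad
\sigma_n^2(x)=k(x,x)-k_n(x)^\top(K_n+\lambda^2I)^{-1}k_n(x),\\
\gamma_n=\sup_{x_1,\ldots,x_n\in\X}\log\det(I+\lambda^{-2}K_n).
\end{gather*}

\begin{theorem}[\citealp{abbasi2013thesis,durand2018streaming}]
\label{thm:self}
Under Assumption~\ref{ass:model}, for every $\delta\in(0,1)$, the band
\eqref{eq:band} with $\rho=B+(R/\lambda)\sqrt{\gamma_n+2\log(1/\delta)}$ holds
for all $n\ge1$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{The minimax confidence width.}
As in \citet{hu2026tight}, $\rho_n^*(\delta)$ is the infimum of the numbers
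$\rho\ge0$ such that \eqref{eq:band} holds at time $n$ with probability at
least $1-\delta$ for every function, noise law and design satisfying
Assumption~\ref{ass:model}. The kernel, the domain and $(B,R,\lambda)$ are
fixed in this definition.

\section{The Minimax Confidence Width of a Given Kernel}
\label{sec:thms}

We first define the correlated leverage, then state the lower and upper bounds
and the characterization they imply, and finally evaluate it on examples.
Assumption~\ref{ass:kernel} is in force throughout.

\paragraph{Correlated leverage.}
A \emph{weighted design} is a finitely supported function
$w:\X\to[0,\infty)$, with mass $|w|=\sum_zw(z)$. We write $\one_z$ for the unit
mass at $z$. Let $K$ be the kernel matrix of $\supp w$, let
$\mathbf k(x)=(k(x,z))_{z\in\supp w}$, and let $W$ be the diagonal matrix of
the positive weights. The posterior covariance of the design is
\[
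k_w(x,x'):=k(x,x')-\mathbf k(x)^\top(K+\lambda^2W^{-1})^{-1}\mathbf k(x'),
\qquad \sigma_w^2(x):=k_w(x,x).
\]
For $w=\sum_{i\le n}\one_{x_i}$, we have $\sigma_w=\sigma_n$. The leverage,
posterior correlation and effective dimension are
\[
\ell_w(z):=\frac{w(z)\sigma_w^2(z)}{\lambda^2},\qquad
r_w(x,z):=\frac{k_w(x,z)}{\sigma_w(x)\sigma_w(z)},\qquad
\deff(w):=\sum_z\ell_w(z).
\]

\begin{definition}
For a weighted design $w$, a point $x\in\X$ and a real $t>0$, let
\[
\Lambda(w,x):=\sum_z\ell_w(z)|r_w(x,z)|,\qquad
\Lambda_t:=\sup_{|w|\le t,\ x\in\X}\Lambda(w,x),\qquad
D_t:=\sup_{|w|\le t}\deff(w).
\]
\end{definition}

Thus $\deff(w)$ counts the degrees of freedom of the fit, and $\Lambda(w,x)$
discounts each of them by its correlation with the test point. In terms of the
prediction weights $\omega=(K+\lambda^2W^{-1})^{-1}\mathbf k(x)$, whose entries
are $\omega(z)=w(z)k_w(x,z)/\lambda^2$, we have
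\begin{equation}
\label{eq:lebesgue}
\Lambda(w,x)=\sum_z|\omega(z)|\,\frac{\sigma_w(z)}{\sigma_w(x)}.
\end{equation}

\begin{proposition}
\label{prop:compare}
For large $n$, we have $\Lambda_n^2\le D_n\le e\gamma_n$. If
$c_1n^\beta\le\gamma_n\le c_2n^\beta$ for large $n$, where $c_1,\beta>0$, then
also $D_n\ge c\gamma_n$ for large $n$, with $c>0$ depending only on $\beta$ and
$c_2/c_1$.
\end{proposition}

This comparison is proved in Appendix~\ref{app:designs}.

\paragraph{Main results.}
The next two theorems are proved in Appendices~\ref{app:lower} and
\ref{app:upper}.

\begin{theorem}[Lower bound for every kernel]
\label{thm:lower}
Let $f=0$ and let the noise be i.i.d.\ $\mathcal N(0,R^2)$. For large $n$, there
are a deterministic point $x_0\in\X$ and a two-batch design with exactly $n$
observations such that, with probability at least $1-2/n$,
\[
\frac{|f(x_0)-\mu_n(x_0)|}{\sigma_n(x_0)}
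\ge\frac R\lambda\left(\frac{\Lambda_{n/10}}{200}-3\sqrt{\log n}\right).
\]
\end{theorem}

\begin{theorem}[Upper bound for every kernel]
\label{thm:upper}
There are an absolute constant $C$ and an integer $n_0=n_0(k,\X,\lambda)$ such
that, under Assumption~\ref{ass:model} and for every $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
|f(x)-\mu_n(x)|\le\left[B+\frac{CR}\lambda\left((1+\Lambda_n)\log^5n+\sqrt{\log\tfrac1\delta}\right)\right]\sigma_n(x)
\]
for all $n\ge n_0$ and all $x\in\X$.
\end{theorem}

For the lower bound, we concentrate a near-maximizer of $\Lambda(w,x)$ on
points of high leverage and spend half of each weight in the first batch. The
final weights are then adjusted according to the signs of the observed noise,
so that the biases at $x_0$ add up. For the upper bound, the main step is a
compression result: for the purpose of predicting at one point, any part of a
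design can be replaced by about $(1+\Lambda_n)^2\log^3n$ weighted points. This
leads to a small family of predictable sequences that approximate the
prediction weights of every adaptive design.

\begin{corollary}[Minimax confidence width]
\label{cor:minimax}
For large $n$, all $B,R>0$ and all $\delta\in(0,1/4]$,
\begin{multline*}
c\left[B+\frac R\lambda\left(\big(\Lambda_{n/10}-600\sqrt{\log n}\big)_++\sqrt{\log\tfrac1\delta}\right)\right]
\le\rho_n^*(\delta)\\
\le B+\frac{CR}\lambda\left((1+\Lambda_n)\log^5n+\sqrt{\log\tfrac1\delta}\right).
\end{multline*}
Consequently, for fixed $B,R,\lambda$ and $\delta$:
\begin{enumerate}
\item[(i)] the sequences $\log\rho_n^*(\delta)/\log n$ and
$\log(1+\Lambda_n)/\log n$ have the same upper limit and the same lower limit;
\item[(ii)] a polylogarithmic width is valid for all online designs if and only
if $\Lambda_n$ is at most polylogarithmic;
\item[(iii)] $\rho_n^*(\delta)=\widetilde\Theta(\sqrt{\gamma_n})$ if and only if
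$1+\Lambda_n=\widetilde\Theta(\sqrt{\gamma_n})$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:minimax}.

\paragraph{Examples.}
By Corollary~\ref{cor:minimax}, a lower bound for adaptive sampling now requires
only a deterministic design and a test point. In the statements below,
$k^\circ$ is a kernel satisfying Assumption~\ref{ass:kernel} on a set
$\mathcal B$, normalized so that $k^\circ(b,b)=1$, and a superscript $\circ$
marks the quantities associated with it. The proofs are in
Appendix~\ref{app:examples}.

\begin{proposition}
\label{prop:examples}
\begin{enumerate}
\item[(i)] If $k((a,b),(a',b'))=aa'+k^\circ(b,b')$ on $[-1,1]\times\mathcal B$
and $D_t^\circ>1$, then $\Lambda_t\ge\sqrt{D_t^\circ/6}$.
\item[(ii)] If $k((a,b),(a',b'))=k^\circ(a,a')+k^\circ(b,b')$ on $\mathcal B^2$,
$D_t^\circ>1$ and $t\ge9\lambda^2$, then $\Lambda_t\ge\sqrt{D_t^\circ-1}/10$.
\item[(iii)] If $\X\subset\RR$ and $k$ is the covariance of a Gaussian Markov
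process, then $\Lambda_t\le2\sqrt2$.
\item[(iv)] If $k(x,x')=\exp(-\|x-x'\|_1)$ on $[0,1]^d$ with $d\ge2$, then
$\Lambda_t\ge(8e)^{-1}\lfloor\sqrt{t/(3\lambda^2)}\rfloor^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{corollary}
\label{cor:examples}
\begin{enumerate}
\item[(a)] Suppose that $c_1n^\beta\le\gamma_n^\circ\le c_2n^\beta$ for large
$n$, where $c_1,\beta>0$. For the kernels in
Proposition~\ref{prop:examples}(i) and (ii), large $n$, all $B,R>0$ and all
$\delta\in(0,1/4]$,
\[
\rho_n^*(\delta)\asymp B+\frac R\lambda\sqrt{\gamma_n+\log\tfrac1\delta},
\]
with constants depending only on $\beta$ and $c_2/c_1$.
\item[(b)] Fix $B,R,\lambda$ and $\delta\le1/4$. The kernel $\exp(-\|x-x'\|_1)$
on $[0,1]^d$ has $\gamma_n=\widetilde\Theta(\sqrt n)$ for every $d$. Its minimax
width is $O(\log^5n)$ if $d=1$ and $\widetilde\Theta(n^{1/4})$ if $d\ge2$.
\item[(c)] Fix $B,R,\lambda$ and $\delta\le1/4$. For every $\alpha\in[0,1/4]$,
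some kernel satisfying Assumption~\ref{ass:kernel} has
$\gamma_n=\widetilde\Theta(\sqrt n)$ and
$\rho_n^*(\delta)=\widetilde\Theta(n^\alpha)$.
\end{enumerate}
\end{corollary}

The kernel of \citet{hu2026tight} is the case of
Proposition~\ref{prop:examples}(i) with
$k^\circ(b,b')\propto\sum_{l\ge1}l^{-2s}\cos(l(b-b'))$ on $[0,2\pi]$ and
$s>1/2$. They compute $\gamma_n\asymp(n/\lambda^2)^{1/(2s)}$ for large $n$,
with constants depending only on $s$. Since
$0\le\gamma_n-\gamma_n^\circ\le\log(1+n/\lambda^2)$, part (a) contains their
minimax characterization, with the same dependence of the constants. The
Mat\'ern-$\nu$ kernel on $[0,1]^m$ has $\gamma_n^\circ\asymp n^{m/(2\nu+m)}$
\citep[Table~1]{janz2026maximum}. Hence part (a) also gives the sharp width of
the sum of two such kernels on separate groups of coordinates, for every
$\nu>0$.

\section{Discussion}
\label{sec:discussion}

For each H\"older kernel with positive diagonal, our results reduce the question
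of \citet{vakili2021open} to a deterministic design problem, up to logarithmic
factors. Information gain measures how much can be learned about the whole
function. The cost of adaptivity depends instead on how many of these degrees
of freedom can be brought to bear on a single prediction, and
Corollary~\ref{cor:examples}(c) shows that the two can differ by a range of
polynomial factors.

Several questions remain. We have not optimized the factor $\log^5n$, and
because of it the characterization says little about kernels whose information
gain is already polylogarithmic, such as the squared exponential kernel. The
theorems apply to isotropic Mat\'ern kernels, but we have not computed the
growth of $\Lambda_n$ for them beyond the case $d=1$, $\nu=1/2$. Finally, our
lower bound concerns bands centered at $\mu_n$ that are valid for all designs.
Other estimators, or guarantees for a single algorithm such as GP-UCB, require
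a separate analysis.

\appendix
\section{Mathematical Tools}
\label{app:tools}

For a positive definite $V$, a vector $\varphi$ and a real $u$ with
$1+u\|\varphi\|_{V^{-1}}^2>0$, the rank-one update formulas read
\begin{equation}
\label{eq:rank-one}
(V+u\varphi^{\otimes2})^{-1}=V^{-1}-\frac{u\,(V^{-1}\varphi)^{\otimes2}}{1+u\|\varphi\|_{V^{-1}}^2},
\qquad
\frac{\det(V+u\varphi^{\otimes2})}{\det V}=1+u\|\varphi\|_{V^{-1}}^2 .
\end{equation}
We also use the subadditivity of $A\mapsto\log\det(I+A)$ on positive
semidefinite matrices.

\begin{lemma}[Concentration]
\label{lem:concentration}
Let $r,u>0$. In (i) and (ii), suppose that Assumption~\ref{ass:model} holds
with $R=1$, and write $\epsilon=(\epsilon_i)_{i\le n}$.
\begin{enumerate}
\item[(i)] If each $a_i$ is $\mathcal F_{i-1}$-measurable, then
$\PP(|\langle a,\epsilon\rangle|>r\sqrt{2u},\ \|a\|_2\le r)\le2e^{-u}$.
\item[(ii)] $\PP(\|\epsilon\|_2^2>2n+4u)\le e^{-u}$.
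\item[(iii)] If $\xi$ is a standard Gaussian vector and $F$ is $1$-Lipschitz,
then $\PP(F(\xi)<\EE F(\xi)-\sqrt{2u})\le e^{-u}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply Markov's inequality to the supermartingales
$\exp(\pm\theta\sum_ia_i\epsilon_i-\theta^2\sum_ia_i^2/2)$ with
$\theta=\sqrt{2u}/r$. For (ii), use
$\EE e^{\epsilon_i^2/4}=\EE e^{\epsilon_iG/\sqrt2}\le\EE e^{G^2/4}=\sqrt2$,
where $G$ is an independent standard Gaussian. Part (iii) is the Gaussian
concentration inequality \citep[Theorem~5.6]{boucheron2013concentration}.
\end{proof}

\begin{lemma}[Maurey's method with a mass constraint]
\label{lem:maurey}
Let $(b_i)$ be finitely many vectors in a Hilbert space, let $\nu_i\ge0$, and
put $A=\sum_i\nu_i\|b_i\|$. For every integer $m\ge1$, there is $\nu'\ge0$,
supported on at most $2m$ indices of $\supp\nu$, such that
$\sum_i\nu_i'=\sum_i\nu_i$ and $\|\sum_i(\nu_i'-\nu_i)b_i\|\le A/\sqrt m$.
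\end{lemma}
\begin{proof}
The nonnegative vectors $\nu'$ supported in $\supp\nu$ with
$\sum_i\nu'_i=\sum_i\nu_i$ and $\sum_i\nu_i'\|b_i\|=A$ form a polytope. Each
vertex has at most two nonzero entries and satisfies
$\|\sum_i\nu_i'b_i\|\le A$. Write $\nu$ as the mean of a random vertex. The
average of $m$ independent copies has mean squared error at most $A^2/m$.
\end{proof}

\begin{lemma}[Determinantal identities; see \citealp{derezinski2019distributed}]
\label{lem:det}
In finite dimension, let $V(v)=I+\sum_iv_i\varphi_i^{\otimes2}$, a finite sum.
If the $v_i\ge0$ are independent and integrable, then
$\EE\det V(v)=\det V(\EE v)$ and $\EE\adj V(v)=\adj V(\EE v)$, where
$\adj V=\det(V)V^{-1}$. Moreover, $\adj(V(v))\varphi_i$ does not depend on $v_i$.
\end{lemma}
\begin{proof}
By \eqref{eq:rank-one}, the determinant and the adjugate are affine in each
$v_i$ separately, and $\adj(V+u\varphi^{\otimes2})\varphi=\adj(V)\varphi$.
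\end{proof}

\section{Properties of Weighted Designs}
\label{app:designs}

Replacing $(k,\lambda,B)$ by $(k/\lambda^2,1,\lambda B)$ divides $\sigma_w$ by
$\lambda$ and leaves $\mu_n,\gamma_n,D_t$ and $\Lambda_t$ unchanged. We may also
divide the responses by $R$. \emph{In Appendices~\ref{app:designs}--\ref{app:minimax}
we therefore take $\lambda=R=1$.} We write $L=\log n$ and $\kappa=\max_xk(x,x)$.

Let $\varphi_x=k(\cdot,x)$, $\Sigma_w=\sum_zw(z)\varphi_z^{\otimes2}$ and
$V_w=I+\Sigma_w$. Norms without a subscript are those of $\Hk$. Determinants
and adjugates are taken on a finite-dimensional subspace containing the
features involved. The Woodbury identity gives
\begin{equation}
\label{eq:operator}
k_w(x,z)=\langle\varphi_x,V_w^{-1}\varphi_z\rangle,\qquad
\sigma_w(x)=\max_{h\ne0}\frac{|h(x)|}{\|h\|_{V_w}},\qquad
\deff(w)=\tr(I-V_w^{-1}).
\end{equation}
In particular, $\sigma_w$ is nonincreasing in $w$ and $\deff(w)$ is
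nondecreasing. Define
\[
g_{w,x}:=V_w^{-1}\varphi_x/\sigma_w(x).
\]
Then $g_{w,x}(z)=r_w(x,z)\sigma_w(z)$, so
$\Lambda(w,x)=\sum_zw(z)|g_{w,x}(z)|\sigma_w(z)$. Since $\|g_{w,x}\|_{V_w}=1$,
\begin{equation}
\label{eq:energy}
\sum_z\ell_w(z)r_w(x,z)^2=\sum_zw(z)g_{w,x}(z)^2=1-\|g_{w,x}\|^2<1 .
\end{equation}
Taking $x=z$ shows that $\ell_w(z)<1$. For $w=\sum_{i\le n}\one_{x_i}$, we have
$\mu_n-f=V_w^{-1}(\sum_i\epsilon_i\varphi_{x_i}-f)$, and hence
\begin{equation}
\label{eq:error}
\frac{\mu_n(x)-f(x)}{\sigma_n(x)}=\sum_{i=1}^ng_{w,x}(x_i)\epsilon_i-\langle g_{w,x},f\rangle .
\end{equation}

\begin{lemma}
\label{lem:coarse}
There is a constant $C_k$, depending only on the kernel and the domain, such
that $\sum_{z:\sigma_w(z)>1/2}\ell_w(z)\le C_k$ for every $w$. Consequently,
$D_t\le t/4+C_k$.
\end{lemma}
\begin{proof}
Partition $\X$ into finitely many cells whose images under $\varphi$ have
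diameter at most $1/4$. Consider a cell of $w$-mass $m>0$, and let
$\bar\varphi$ be the weighted mean of its features. Since
$m\bar\varphi^{\otimes2}\preceq\Sigma_w$, every $z$ in the cell satisfies
$\sigma_w(z)\le1/4+\|\bar\varphi\|_{V_w^{-1}}\le1/4+m^{-1/2}$. If
$\sigma_w(z)>1/2$, this gives $\sigma_w^2(z)\le4/m$. Each cell thus contributes
at most $4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Cauchy--Schwarz and \eqref{eq:energy} give $\Lambda_t^2\le D_t$. Next, we use
the identity
\begin{equation}
\label{eq:integral}
\frac{d}{d\theta}\log\det V_{\theta w}=\frac{\deff(\theta w)}\theta,
\end{equation}
as in \citet{janz2026maximum}. With $D_t\le\kappa t$ and
Lemma~\ref{lem:coarse}, it yields
$\gamma_n\le\int_0^nD_t\,dt/t\le\kappa+n/4+C_kL\le n$ for large $n$. Given
$|w|\le n$, let the $v(z)$ be independent Poisson variables with means $w(z)$.
Subadditivity gives $\log\det V_v\le\gamma_n(1+|v|/n)$. By Lemma~\ref{lem:det},
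\[
\det V_w=\EE\det V_v\le\exp\{\gamma_n+n(e^{\gamma_n/n}-1)\}\le\exp(e\gamma_n).
\]
Since $\deff(w)\le\log\det V_w$, we obtain $D_n\le e\gamma_n$.

The last claim follows from a growth argument similar to one in
\citet{ma2026general}. Fix $A>1$ and integrate \eqref{eq:integral} over
$[1/A,1]$. Together with the last display, this gives
$\gamma_n\le e\gamma_{\lceil n/A\rceil}+D_n\log A$ for large $n$. If
$e(c_2/c_1)(2/A)^\beta\le1/2$, then $D_n\ge\gamma_n/(2\log A)$.
\end{proof}

\section{Proof of the Lower Bound}
\label{app:lower}

For a weighted design $v$, define
\[
\Psi(v,x):=\sum_{z:v(z)\ge2}\ell_v(z)\sqrt{v(z)}\,|g_{v,x}(z)|,\qquad
\cost(v):=\tfrac32|v|+|\supp v|.
\]
We first find a design of cost at most $n$ for which $\Psi$ is at least of
order $\Lambda_{n/10}$. We then turn it into a two-batch design whose error is
at least of order $\Psi$.

\subsection{Concentrating the leverage}

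\begin{lemma}
\label{lem:concentrate}
For large $n$, every $w$ with $|w|\le n/10$ and every $x\in\X$, there is a
weighted design $v$ with $\cost(v)\le n$ and
$\Psi(v,x)\ge\Lambda(w,x)/12-\sqrt L/4$.
\end{lemma}
\begin{proof}
Put $t=n/10$, $g=g_{w,x}$ and $\Lambda=\Lambda(w,x)$. Write
$w=\sum_iw_i\one_{z_i}$ with $0<w_i\le t/L$, splitting an atom into several
terms only if it is heavier than $t/L$. Let
\[
s_i=\sigma_w(z_i),\quad \ell_i=w_is_i^2,\quad r_{ij}=r_w(z_i,z_j),\quad
u_i=\min\{s_i^{-2},t/L\},\quad p_i=w_i/u_i\le1 .
\]
Let $\mathcal I=\{i:4\le s_i^{-2}\le t/L\}$. For $i\in\mathcal I$, we have
$u_i=s_i^{-2}$ and $p_i=\ell_i$, and the atom at $z_i$ was not split because
$w(z_i)<s_i^{-2}$. By Lemma~\ref{lem:coarse} and $|w|\le t$, we have
$\sum_{i\notin\mathcal I}\ell_i\le C_k+L$. Cauchy--Schwarz and
\eqref{eq:energy} then give
\begin{equation}
\label{eq:good-indices}
\sum_{i\in\mathcal I}w_is_i|g(z_i)|\ge\Lambda-\sqrt{C_k+L}.
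\end{equation}

Under a law $P$, let the $\zeta_i$ be independent Bernoulli variables with
means $p_i$. Put $v=\sum_iu_i\zeta_i\one_{z_i}$, so that $\EE_Pv=w$. By
Lemma~\ref{lem:det}, the formula $dQ/dP=\det V_v/\det V_w$ defines a probability
law with $\EE_QV_v^{-1}=V_w^{-1}$. For any design $a$, write
\[
h_a:=V_a^{-1}\varphi_x/\sigma_w(x)=q_ag_{a,x},\qquad q_a:=\sigma_a(x)/\sigma_w(x).
\]
Then $\EE_Qq_v^2=1$. For any index set $\mathcal J$, Lemma~\ref{lem:det} and
\eqref{eq:rank-one} give
\begin{equation}
\label{eq:inclusion}
\EE_Q\prod_{j\in\mathcal J}\zeta_j
=\frac{\det\big(V_w+\sum_{j\in\mathcal J}(u_j-w_j)\varphi_{z_j}^{\otimes2}\big)}{\det V_w}\prod_{j\in\mathcal J}p_j
\le\prod_{j\in\mathcal J}p_j(1+u_js_j^2)\le\prod_{j\in\mathcal J}2p_j .
\end{equation}

\emph{Step 1: the expected value of $q_v\Psi(v,x)$.}
Fix $i\in\mathcal I$ and let $Z_i=\sum_{j\ne i}u_js_j^2r_{ij}^2\zeta_j$. The
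function $g_{w,z_i}$ takes the value $s_i$ at $z_i$, and its squared $V_v$-norm
is at most $2+Z_i$. Using it as a test function in \eqref{eq:operator}, we find
\begin{equation}
\label{eq:leverage-lower}
\ell_v(z_i)\ge\frac{\zeta_i}{2+Z_i}\ge\frac14\zeta_ie^{-Z_i/4}.
\end{equation}
By \eqref{eq:inclusion} and \eqref{eq:energy},
$\EE_QZ_i\le2\sum_j\ell_jr_{ij}^2\le2$. Hence $\pi_i:=\EE_Qe^{-Z_i/4}\ge1/2$.

The law proportional to $e^{-Z_i/4}\,dP$ is again a product law. Let
$w^i=\sum_jw_j^i\one_{z_j}$ be the mean of $v$ under it. Then $w_i^i=w_i$, and
for $j\ne i$, with $b=u_js_j^2r_{ij}^2/4\le r_{ij}^2/4$,
\begin{equation}
\label{eq:tilted}
w_j^i=\frac{w_je^{-b}}{1-p_j+p_je^{-b}}\in\big[(1-r_{ij}^2/4)w_j,\ w_j\big].
\end{equation}
Lemma~\ref{lem:det} gives $\pi_i=\EE_P[e^{-Z_i/4}]\det V_{w^i}/\det V_w$. It also
shows that $\det(V_v)h_v(z_i)$ does not depend on $\zeta_i$ and has mean
$\det(V_{w^i})h_{w^i}(z_i)$ under the tilted product law. Therefore
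\[
\EE_Q\big[\zeta_ie^{-Z_i/4}h_v(z_i)\big]=\ell_i\pi_ih_{w^i}(z_i).
\]
When $\zeta_i=1$, we have $v(z_i)=s_i^{-2}\ge4$. Combining these facts with
\eqref{eq:leverage-lower} and $\ell_i/s_i=w_is_i$ yields
\[
\EE_Q[q_v\Psi(v,x)]\ge\frac18\sum_{i\in\mathcal I}w_is_i|h_{w^i}(z_i)|.
\]

It remains to compare $h_{w^i}$ with $g$. The resolvent identity gives
\[
h_{w^i}(z_i)-g(z_i)=\sum_j(w_j-w_j^i)\,k_{w^i}(z_i,z_j)\,g(z_j).
\]
By \eqref{eq:tilted}, $V_{w^i}\succeq\frac34V_w$, so
$|k_{w^i}(z_i,z_j)|\le\frac43s_is_j$. Using \eqref{eq:tilted} and
\eqref{eq:energy} once more,
\[
\sum_{i\in\mathcal I}w_is_i|h_{w^i}(z_i)-g(z_i)|
\le\frac13\sum_jw_js_j|g(z_j)|\sum_i\ell_ir_{ij}^2\le\frac\Lambda3 .
\]
Together with \eqref{eq:good-indices}, this proves
\begin{equation}
\label{eq:expected-psi}
\EE_Q[q_v\Psi(v,x)]\ge\frac\Lambda{12}-\frac18\sqrt{C_k+L}.
\end{equation}

\emph{Step 2: the cost.}
Let $T=\sum_ic_i\zeta_i$ with $c_i=\frac32u_i+1$, so that $T\ge\cost(v)$. For
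large $n$, we have $c_i\le2t/L$. Also $p_i\le\ell_i+w_iL/t$, so
Lemma~\ref{lem:coarse} gives $\sum_ip_i\le D_t+L\le t/2$. Thus $\EE_PT\le2t$.
Take $\theta=L/(2t)$. Then $\theta c_i\le1$, and \eqref{eq:inclusion} implies
\[
\EE_Qe^{\theta T}\le\EE_Q\prod_i(1+2\theta c_i\zeta_i)
\le\prod_i(1+4\theta c_ip_i)\le e^{4L}.
\]
Since $\theta n=5L\ge1$, the function $u\mapsto ue^{-\theta u}$ decreases on
$[n,\infty)$. Hence $\EE_Q[T;\,T>n]\le ne^{-5L}e^{4L}=1$. Cauchy--Schwarz and
\eqref{eq:energy} give $\Psi(v,x)\le\sqrt{|\supp v|}\le\sqrt T$, so
\[
\EE_Q[q_v\Psi(v,x);\,T>n]\le(\EE_Qq_v^2)^{1/2}\,\EE_Q[T;\,T>n]^{1/2}\le1 .
\]
Subtract this from \eqref{eq:expected-psi} and use $\EE_Qq_v\le1$. Some outcome
with $T\le n$ must have $\Psi(v,x)\ge\Lambda/12-\sqrt{C_k+L}/8-1$, which
suffices for large $n$.
\end{proof}

\subsection{Choosing the second batch}

Fix $v$ and $x$ with $\cost(v)\le n$ and $\Psi(v,x)>0$. Let
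$m(z)=\lfloor v(z)/2\rfloor$, and list the points of $\supp m$ as
$z_1,\ldots,z_N$. Let $\mathcal U$ be the finite set of integer-valued designs
$u\ge m$ with $|u|=n$ and $\supp u\subseteq\supp v$. For $\xi\in\RR^N$, put
\[
S=\sum_{i=1}^N\sqrt{m(z_i)}\,\xi_i\varphi_{z_i},\qquad
F(\xi)=\max_{u\in\mathcal U}|\langle g_{u,x},S\rangle|.
\]

\begin{lemma}
\label{lem:steer}
The function $F$ is $1$-Lipschitz. If $\xi\sim\mathcal N(0,I_N)$, then
$\EE F(\xi)\ge\Psi(v,x)/15-1$.
\end{lemma}
\begin{proof}
The Lipschitz bound follows from $\sum_im(z_i)g_{u,x}(z_i)^2\le1$.

\emph{Step 1: real weights.}
Let $\eta_i=\ell_v(z_i)/4$ and $\tau_i=\sgn(\xi_i)\sgn(g_{v,x}(z_i))$. Starting
from $v_0=v$, define
\[
v_i=v_{i-1}-\frac{\tau_i\eta_i}{(1+\tau_i\eta_i)\,\sigma_{v_{i-1}}^2(z_i)}\,\one_{z_i},
\qquad i\in[N].
\]
By induction, $v/2\le v_i\le3v/2$. Indeed, the upper bound for $v_{i-1}$ gives
$\sigma_{v_{i-1}}^2(z_i)\ge\frac23\sigma_v^2(z_i)$, and
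$1+\tau_i\eta_i\ge\frac34$. So the weight at $z_i$, which is modified only once,
changes by at most $2\eta_i/\sigma_v^2(z_i)=v(z_i)/2$. By \eqref{eq:rank-one},
\[
V_{v_i}^{-1}=V_{v_{i-1}}^{-1}+\tau_i\eta_i\,g_{v_{i-1},z_i}^{\otimes2}.
\]
The $\tau_i$ are independent symmetric signs. Hence
$h_i=V_{v_i}^{-1}\varphi_x/\sigma_v(x)$ is a martingale for the filtration
generated by $\xi_1,\ldots,\xi_N$, with $h_0=g_{v,x}$ and
$h_i(z_i)=(1+\tau_i\eta_i)h_{i-1}(z_i)$. It follows that
\[
\EE[\xi_ih_N(z_i)]=\EE[\xi_ih_i(z_i)]
=\eta_i\,\EE[\xi_i\tau_i]\,\EE[h_{i-1}(z_i)]
=\sqrt{2/\pi}\,\eta_i|g_{v,x}(z_i)|.
\]
Since $m(z_i)\ge v(z_i)/4$, summing gives
$\EE\langle h_N,S\rangle\ge\sqrt{2/\pi}\,\Psi(v,x)/8$. Write $v'=v_N$. Then
$h_N=g_{v',x}\sigma_{v'}(x)/\sigma_v(x)$ and $\sigma_{v'}\le\sqrt2\sigma_v$, so
\begin{equation}
\label{eq:real-weights}
\EE|\langle g_{v',x},S\rangle|\ge\frac{\Psi(v,x)}{8\sqrt\pi}\ge\frac{\Psi(v,x)}{15}.
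\end{equation}
Because $v'\ge m$, the left side is at most
$\EE\|S\|_{V_m^{-1}}\le\sqrt{\deff(m)}$. If $\deff(m)\le1$, the lemma is
therefore trivial. We assume from now on that $\deff(m)>1$, and we fix $\xi$.

\emph{Step 2: integer weights.}
By \eqref{eq:rank-one}, when a single weight varies, the inverse operator moves
monotonically along a line segment. Rounding one weight at a time, we can thus
write $V_{v'}^{-1}=\sum_u\alpha_uV_u^{-1}$ as a convex combination over designs
with $u(z)\in\{\lfloor v'(z)\rfloor,\lceil v'(z)\rceil\}$. Each of them
satisfies $u\ge m$ and $|u|\le\cost(v)\le n$. We have
\[
\sigma_{v'}(x)\langle g_{v',x},S\rangle=\sum_u\alpha_u\sigma_u(x)\langle g_{u,x},S\rangle,
\qquad
\sum_u\alpha_u\sigma_u(x)\le\Big(\sum_u\alpha_u\sigma_u^2(x)\Big)^{1/2}=\sigma_{v'}(x).
\]
So one of these designs $u$ has
$|\langle g_{u,x},S\rangle|\ge|\langle g_{v',x},S\rangle|$.

\emph{Step 3: exactly $n$ observations.}
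Let $e_u=V_u^{-1}S$. For $z\in\supp u$, consider
$u'=u+(n-|u|)\one_z\in\mathcal U$. By \eqref{eq:rank-one},
\[
|e_{u'}(x)-e_u(x)|\le\frac{|k_u(x,z)e_u(z)|}{\sigma_u^2(z)}.
\]
The average of the right side over $z$, with weights $\ell_u(z)/\deff(u)$, is
\[
\frac1{\deff(u)}\sum_zu(z)|k_u(x,z)e_u(z)|
\le\frac{\sigma_u(x)\|S\|_{V_u^{-1}}}{\deff(u)}
\le\frac{\sigma_u(x)\|S\|_{V_m^{-1}}}{\deff(m)}.
\]
Choose $z$ whose value is at most the average. Since
$\sigma_{u'}(x)\le\sigma_u(x)$,
\[
F(\xi)\ge\frac{|e_{u'}(x)|}{\sigma_u(x)}
\ge|\langle g_{v',x},S\rangle|-\frac{\|S\|_{V_m^{-1}}}{\deff(m)}.
\]
The last term has expectation at most $\deff(m)^{-1/2}\le1$, and
\eqref{eq:real-weights} completes the proof.
\end{proof}

\subsection{Proof of the lower-bound theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the claimed bound is positive. Choose $w$ and $x_0$ with
$|w|\le n/10$ and $\Lambda(w,x_0)\ge0.9\Lambda_{n/10}$, and take $v$ from
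Lemma~\ref{lem:concentrate}. Then $\Psi(v,x_0)>0$, and Lemma~\ref{lem:steer}
gives
\[
\EE F(\xi)\ge\Lambda_{n/10}/200-\sqrt L/60-1 .
\]
In the first batch, sample each $z_i$ exactly $m(z_i)$ times. Let $\xi_i$ be the
sum of these responses divided by $\sqrt{m(z_i)}$. As $f=0$, the vector $\xi$ is
standard Gaussian. In the second batch, complete $m$ to a design
$u\in\mathcal U$ that attains $F(\xi)$, breaking ties in a fixed order. By
\eqref{eq:error},
\[
\mu_n(x_0)/\sigma_n(x_0)=\langle g_{u,x_0},S\rangle+G,
\]
where, given the first batch, $G$ is centered Gaussian with variance at most
$1$. With probability at least $1-1/n$, we have
$\sgn(\langle g_{u,x_0},S\rangle)G\ge-\sqrt{2L}$. By
Lemma~\ref{lem:concentration}(iii), $F(\xi)\ge\EE F(\xi)-\sqrt{2L}$ with
probability at least $1-1/n$. The theorem follows because
$(2\sqrt2+1/60)\sqrt L+1\le3\sqrt L$ for large $n$.
\end{proof}

\section{Proof of the Upper Bound}
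\label{app:upper}

Throughout this appendix $n$ is large. In particular $n\ge\max\{4,\kappa\}$, so
$\tr\Sigma_w\le n^2$ whenever $|w|\le n$. Set
\[
J:=\lceil\log_2(4n^4)\rceil,\qquad M:=64J^3(1+\Lambda_n)^2 .
\]

\subsection{Compressing part of a design}

\begin{lemma}
\label{lem:compress}
Let $a\le w$ be weighted designs with $|w|\le n$, let $x\in\X$, and let
$\eta\in[n^{-2},1]$. There is a design $p$, supported on at most $M/\eta^2$
points of $\supp w$, such that $|a+p|\le n$ and
$h=V_{a+p}^{-1}\varphi_x/\sigma_w(x)$ satisfies
\[
\|h-g_{w,x}\|_{V_a}\le\eta,\qquad\|h\|_{V_{a+p}}\le3 .
\]
\end{lemma}
\begin{proof}
Put $b=w-a$, $\psi=\varphi_x/\sigma_w(x)$, $\theta=\eta/(4J)$ and
$m=\lceil(1+\Lambda_n)^2/\theta^2\rceil$. We construct designs
$w_j=a+p_j+2^{-j}b$ of mass $|w|$, for $0\le j\le J$, starting with $p_0=0$.
Write $h_j=V_{w_j}^{-1}\psi=q_jg_{w_j,x}$, where
$q_j=\|\psi\|_{V_{w_j}^{-1}}$. Thus $h_0=g_{w,x}$ and $q_0=1$.

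Given $w_j$, let $\nu=2^{-j-1}b$. Since $\nu\le w_j/2$,
\[
\sum_z\nu(z)\|h_j(z)\varphi_z\|_{V_{w_j}^{-1}}\le\tfrac12q_j\Lambda(w_j,x)\le\tfrac12q_j\Lambda_n .
\]
Lemma~\ref{lem:maurey} provides $\nu'$, with $|\nu'|=|\nu|$ and at most $2m$
atoms, such that $\Delta=(\Sigma_{\nu'}-\Sigma_\nu)h_j$ satisfies
$\|\Delta\|_{V_{w_j}^{-1}}\le\theta q_j/2$. Set $p_{j+1}=p_j+\nu'$. Then
$w_{j+1}=w_j-\nu+\nu'\ge w_j/2$ and $V_{w_{j+1}}h_j=\psi+\Delta$. Hence
\[
\|h_{j+1}-h_j\|_{V_{w_{j+1}}}=\|\Delta\|_{V_{w_{j+1}}^{-1}}\le\theta q_j .
\]
It follows that
$q_{j+1}^2-q_j^2=\langle\psi,h_{j+1}-h_j\rangle\le\theta q_jq_{j+1}$. Dividing
by $q_j+q_{j+1}$ gives $q_{j+1}\le(1+\theta)q_j$, so all $q_j$ are at most
$e^{1/4}\le2$. Since every $w_j$ dominates $a$,
\[
\|h_J-h_0\|_{V_a}\le2J\theta=\eta/2 .
\]
Take $p=p_J$, which has at most $2mJ\le M/\eta^2$ atoms. We have
$V_{a+p}(h-h_J)=2^{-J}\Sigma_bh_J$, and therefore
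$\|h-h_J\|_{V_{a+p}}\le2^{-J}n^2q_J\le\eta/2$. Both claims follow, the second
because $\|h_J\|_{V_{a+p}}\le q_J\le2$.
\end{proof}

\subsection{From final variances to sequential variances}

Fix any sequence $x_1,\ldots,x_n$ and any $x\in\X$. Let
$w=\sum_{i\le n}\one_{x_i}$ and $g=g_{w,x}$. We identify a set
$A\subseteq[n]$ with the design $\sum_{i\in A}\one_{x_i}$, so that
$\sigma_i=\sigma_{[i]}$. By definition,
$\sum_i|g(x_i)|\sigma_n(x_i)\le\Lambda_n$. We show that a similar bound holds
with the larger quantities $\sigma_i(x_i)$.

\begin{lemma}
\label{lem:subset}
If $A\subseteq[n]$ and $\theta>0$ satisfy $\sigma_A(x_i)\le\theta|g(x_i)|$ for
all $i\in A$, then $\deff(A)\le4\theta\sqrt M$.
\end{lemma}
\begin{proof}
Write $D=\deff(A)\le n$. By \eqref{eq:energy}, $D\le\theta^2$. If $D\le2M$, this
gives $D\le\theta\sqrt{2M}$. Otherwise, apply Lemma~\ref{lem:compress} with
$a=A$ and $\eta=\sqrt{2M/D}$. The resulting $p$ has at most $D/2$ atoms. The
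operator $\Sigma_a^{1/2}(V_a^{-1}-V_{a+p}^{-1})\Sigma_a^{1/2}$ has norm at most
$1$ and rank at most $D/2$, so its trace is at most $D/2$. Thus
\begin{align*}
\frac D2\le\sum_{i\in A}\sigma_{a+p}^2(x_i)
&\le\theta\sum_{i\in A}|g(x_i)|\sigma_{a+p}(x_i)\\
&\le\theta\Big(\sum_{i\in A}|h(x_i)|\sigma_{a+p}(x_i)+\|g-h\|_{V_a}\sqrt D\Big)
\le\theta\big(3\Lambda_n+\sqrt{2M}\big).
\end{align*}
The last step uses $h=\|h\|_{V_{a+p}}g_{a+p,x}$. Since
$3\Lambda_n\le\frac38\sqrt M$, the right side is at most $2\theta\sqrt M$.
\end{proof}

\begin{lemma}
\label{lem:sequential}
We have $\sum_{i=1}^n|g(x_i)|\sigma_i(x_i)\le CL^2\sqrt M$.
\end{lemma}
\begin{proof}
The set function $\Gamma(A)=\log\det V_A$ is nondecreasing and subadditive. For
$i\in A$, formula \eqref{eq:rank-one} gives
\begin{equation}
\label{eq:marginal}
\Gamma(A)-\Gamma(A\setminus\{i\})=-\log(1-\sigma_A^2(x_i))\ge\sigma_A^2(x_i).
\end{equation}
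We also have
\begin{equation}
\label{eq:potential}
\sum_{i\in A}\sigma_i^2(x_i)\le\Gamma(A)\le3L\deff(A).
\end{equation}
For the first inequality, use $\sigma_i\le\sigma_{A\cap[i]}$ and sum
\eqref{eq:marginal} along the sets $A\cap[i]$. For the second, apply
$\log(1+u)\le(1+\log(1+u))\,u/(1+u)$ to the eigenvalues $u\le n^2$ of $\Sigma_A$.

For $j\ge0$, let $A_j$ minimize $\Gamma(A)-4^j\sum_{i\in A}g(x_i)^2$ over
$A\subseteq[n]$. Comparing $A_j$ with $A_j\setminus\{i\}$ and using
\eqref{eq:marginal}, we find $\sigma_{A_j}(x_i)\le2^j|g(x_i)|$ for all
$i\in A_j$. Lemma~\ref{lem:subset} and \eqref{eq:potential} give
\begin{equation}
\label{eq:level}
\Gamma(A_j)\le12\cdot2^jL\sqrt M .
\end{equation}
If $E$ is disjoint from $A_j$, comparison with $A_j\cup E$ gives
$4^j\sum_{i\in E}g(x_i)^2\le\Gamma(A_j\cup E)-\Gamma(A_j)\le\Gamma(E)$. By
Cauchy--Schwarz and \eqref{eq:potential},
\begin{equation}
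\label{eq:shell}
\sum_{i\in E}|g(x_i)|\sigma_i(x_i)\le2^{-j}\Gamma(E).
\end{equation}
Let $j_*=\lceil2\log_2n\rceil$. The set $[n]$ is covered by $A_0$, the sets
$A_{j+1}\setminus A_j$ for $0\le j<j_*$, and $[n]\setminus A_{j_*}$. Comparison
with the empty set gives $\Gamma(A_0)\le1$, so $A_0$ contributes at most $1$ to
the sum. By \eqref{eq:level} and \eqref{eq:shell}, each $A_{j+1}\setminus A_j$
contributes at most $24L\sqrt M$. The last set contributes at most
$2^{-j_*}n^2\le1$.
\end{proof}

\subsection{Predictable approximations of the prediction weights}

The coefficient $g(x_i)$ in \eqref{eq:error} depends on the points chosen after
round $i$. To remove this dependence, define a linear map
$\mathsf T:\Hk\times\RR^n\to\RR^n$ by
\[
\mathsf T(h,v)_i:=\Big\langle V_{[i]}^{-1}\varphi_{x_i},\ h+\sum_{j\le i}v_j\varphi_{x_j}\Big\rangle .
\]
For fixed $(h,v)$, the $i$th coordinate depends only on $x_1,\ldots,x_i$. Write
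$\mathbf g=(g(x_i))_{i\le n}$. Since
$g+\sum_{j\le i}g(x_j)\varphi_{x_j}=V_{[i]}g$, we have
\begin{equation}
\label{eq:reproduce}
\mathbf g=\mathsf T(g,\mathbf g).
\end{equation}
Formula \eqref{eq:rank-one} gives
$(V_{[i]}^{-1}\varphi_{x_i})^{\otimes2}\preceq V_{[i-1]}^{-1}-V_{[i]}^{-1}$.
Summing over $i$, we obtain, for the standard basis vectors $e_j$ of $\RR^n$,
\begin{equation}
\label{eq:T-norm}
\|\mathsf T(h,0)\|_2\le\|h\|,\qquad
\|\mathsf T(0,e_j)\|_2^2\le\sigma_j^4(x_j)+\sigma_j^2(x_j)\le2\sigma_j^2(x_j)\le2 .
\end{equation}

\begin{lemma}
\label{lem:net}
For every $\eta\in[1/n,1]$, there is a finite set
$\mathcal S_\eta\subset\Hk\times\RR^n$, not depending on the sequence or on
$x$, with $\log|\mathcal S_\eta|\le CL^5M/\eta^2$ and the following property.
For all $x_1,\ldots,x_n,x\in\X$, some $(h',v')\in\mathcal S_\eta$ satisfies
$\|\mathbf g-\mathsf T(h',v')\|_2\le4\eta$.
\end{lemma}
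\begin{proof}
We approximate the two arguments in \eqref{eq:reproduce} separately.

\emph{First argument.} Lemma~\ref{lem:compress} with $a=0$ gives
$\|g-V_p^{-1}\psi\|\le\eta$, where $|p|\le n$ and $p$ has at most
$\min\{n,M/\eta^2\}$ atoms. Here $\psi=s\varphi_x$ with $s=1/\sigma_w(x)$. Since
$V_w\preceq(1+n^2)I$ and $\min_xk(x,x)>0$, we have $\|\psi\|\le2n$ and
$s\le n^2$ for large $n$. By H\"older continuity, there is a set
$\mathcal C\subset\X$ whose features form an $n^{-6}$-net of $\varphi(\X)$ and
whose size is polynomial in $n$. In particular $\log|\mathcal C|\le L^5$ for
large $n$. Move $x$ and the atoms of $p$ to their nearest net points, and round
$s$ and the weights down to multiples of $n^{-6}$. The resulting $p'$ and
$\psi'$ satisfy
\[
\|V_p^{-1}-V_{p'}^{-1}\|_{\mathrm{op}}\le\|\Sigma_p-\Sigma_{p'}\|_{\mathrm{op}}
\le(2\sqrt\kappa+\kappa)n^{-5}\le3n^{-4},\qquad\|\psi-\psi'\|\le2n^{-4}.
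\]
Thus $h'=V_{p'}^{-1}\psi'$ satisfies
$\|g-h'\|\le\eta+6n^{-3}+2n^{-4}\le2\eta$. The logarithm of the number of
possible $h'$ is at most $(M/\eta^2+1)(\log|\mathcal C|+CL)\le CL^5M/\eta^2$.

\emph{Second argument.} Apply Lemma~\ref{lem:maurey} with $\nu_j=|g(x_j)|$ and
$b_j=\sgn(g(x_j))\mathsf T(0,e_j)$. By \eqref{eq:T-norm} and
Lemma~\ref{lem:sequential}, $\sum_j\nu_j\|b_j\|_2\le CL^2\sqrt M$. We obtain a
vector $v$ with at most $CL^4M/\eta^2$ nonzero entries such that
$\|v\|_1=\|\mathbf g\|_1\le\sqrt n$ and $\|\mathsf T(0,\mathbf g-v)\|_2\le\eta$.
Round its entries toward zero to multiples of $n^{-3}$, and call the result
$v'$. By \eqref{eq:T-norm}, $\|\mathsf T(0,v-v')\|_2\le\sqrt2n^{-2}\le\eta$. Each
nonzero entry of $v'$ has polynomially many possible positions and values, so
the logarithm of the number of possible $v'$ is at most $CL^5M/\eta^2$.

Let $\mathcal S_\eta$ consist of all possible pairs $(h',v')$. The error bound
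follows from \eqref{eq:reproduce} and \eqref{eq:T-norm}.
\end{proof}

\subsection{Proof of the upper-bound theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a large $n$. Let $j_*=\lceil\frac12\log_2n\rceil$, let
$\mathcal S^j=\mathcal S_{2^{-j}}$ for $0\le j\le j_*$, and let
$\mathcal S^{-1}=\{0\}$. Put
\[
u_j=\log\big(2^{j+3}|\mathcal S^j||\mathcal S^{j-1}|/\delta\big)
\le C4^jL^5M+\log(1/\delta).
\]
For fixed $\pi\in\mathcal S^j$ and $\pi'\in\mathcal S^{j-1}$, the sequence
$\mathsf T(\pi-\pi')$ is predictable. By Lemma~\ref{lem:concentration}(i) and
(ii) and a union bound, the following two statements hold with probability at
least $1-\delta$. First, $\|\epsilon\|_2^2\le2n+4\log(2/\delta)$. Second, for
all $j$ and all such pairs,
\[
\|\mathsf T(\pi-\pi')\|_2\le12\cdot2^{-j}
\quad\Longrightarrow\quad
|\langle\mathsf T(\pi-\pi'),\epsilon\rangle|\le12\cdot2^{-j}\sqrt{2u_j}.
\]
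On this event, take any $x\in\X$. Lemma~\ref{lem:net} provides
$\pi_j\in\mathcal S^j$ with $\|\mathbf g-\mathsf T\pi_j\|_2\le4\cdot2^{-j}$.
Since $\|\mathbf g\|_2\le1$, this also holds for $j=-1$ with $\pi_{-1}=0$. Hence
$\|\mathsf T(\pi_j-\pi_{j-1})\|_2\le12\cdot2^{-j}$, and telescoping gives
\[
|\langle\mathbf g,\epsilon\rangle|
\le\sum_{j=0}^{j_*}12\cdot2^{-j}\sqrt{2u_j}+\frac{4\|\epsilon\|_2}{\sqrt n}
\le C\Big(L^{7/2}\sqrt M+\sqrt{\log(1/\delta)}\Big).
\]
We have $L^{7/2}\sqrt M\le C(1+\Lambda_n)L^5$, and $|\langle g,f\rangle|\le B$
by \eqref{eq:energy}. In view of \eqref{eq:error}, this proves the bound at time
$n$. To cover all $n\ge n_0$, replace $\delta$ by $\delta/n^2$ and take a union
bound. The additional term, of order $\sqrt L$, is absorbed into $L^5$.
\end{proof}

\section{Proof of the Minimax Characterization}
\label{app:minimax}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
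The upper bound is Theorem~\ref{thm:upper}. Since $1-2/n>1/4\ge\delta$,
Theorem~\ref{thm:lower} gives
$\rho_n^*(\delta)\ge(\Lambda_{n/10}-600\sqrt L)_+/200$. For the other two terms,
take all $n$ observations at one point $z$.

The confidence term is obtained as in \citet{hu2026tight}. With $f=0$ and
standard Gaussian noise, $\mu_n(z)/\sigma_n(z)$ is centered Gaussian with
variance $nk(z,z)/(1+nk(z,z))$, which is at least $1/2$ for large $n$. For a
standard Gaussian $G$, comparing a square with its circumscribed disk gives
$\PP(|G|\le u)^2\le1-e^{-u^2}$, so $\PP(|G|>u)\ge e^{-u^2}/2$. Therefore
$\rho_n^*(\delta)^2\ge\frac12\log\frac1{2\delta}\ge\frac14\log\frac1\delta$.

For the norm term, use $\dim\Hk\ge2$ to choose $x$ with
$\varphi_x\notin\RR\varphi_z$, and let $g=g_{n\one_z,x}$. Then $\sigma_n(x)$ is
at least the distance from $\varphi_x$ to $\RR\varphi_z$. By \eqref{eq:energy},
\[
1-\|g\|^2=ng(z)^2=\frac{nk(x,z)^2}{(1+nk(z,z))^2\sigma_n^2(x)}\longrightarrow0 .
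\]
With $f=Bg/\|g\|$ and zero noise, \eqref{eq:error} gives
$\rho_n^*(\delta)\ge B\|g\|\ge B/2$ for large $n$. Averaging the three lower
bounds proves the displayed inequalities.

For fixed $B,R,\lambda,\delta$, they imply
$(1+\Lambda_{n/10})/\sqrt L\lesssim\rho_n^*(\delta)\lesssim(1+\Lambda_n)L^5$.
Statements (i) and (ii) follow because $\Lambda_t$ is nondecreasing. For (iii),
use also Theorem~\ref{thm:self}, Proposition~\ref{prop:compare} and the bound
$\gamma_n\le20\gamma_{\lfloor n/10\rfloor}$ for $n\ge10$, which follows from
subadditivity.
\end{proof}

\section{Proofs for the Examples}
\label{app:examples}

We now return to a general $\lambda$, so that $V_w=I+\lambda^{-2}\Sigma_w$. The
formulas \eqref{eq:operator} hold for any feature map of the kernel.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(i) Let $v$ be a design on $\mathcal B$ with $|v|\le t$ and
$D:=\deff^\circ(v)\ge1$. Put $a_b=\sigma_v^\circ(b)/\sqrt D\le1$, and let $w$
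give weight $v(b)/2$ to each of the points $(\pm a_b,b)$. For the features
$(a,\varphi_b^\circ)$, the cross terms cancel and
$V_w=\operatorname{diag}(2,V_v^\circ)$. Hence
\[
k_w((a,b),(a',b'))=aa'/2+k_v^\circ(b,b').
\]
Take $x=(1,b_0)$ for any $b_0$. Then $\sigma_w^2(x)\le3/2$ and
$\sigma_w((\pm a_b,b))\ge\sigma_v^\circ(b)$. The average of
$|k_w(x,(\pm a_b,b))|$ over the two signs is at least $a_b/2$. Therefore
\[
\Lambda(w,x)\ge\sqrt{\frac23}\sum_b\frac{v(b)}{\lambda^2}\,\frac{a_b}2\,\sigma_v^\circ(b)=\sqrt{D/6}.
\]

(ii) Fix $o\in\mathcal B$ and a design $v'$ on $\mathcal B$ with $|v'|\le t$ and
$D:=\deff^\circ(v')>1$. Let $v$ maximize $\log\det V^\circ_{v+t\one_o}$ among
the designs of mass $t$ supported in $\supp v'$, and put $\bar v=v+t\one_o$. As
in \citet{kiefer1960equivalence}, the first-order conditions give a number $s$
such that $\sigma_{\bar v}^\circ\le s$ on $\supp v'$, with equality on
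$\supp v$. Thus
\[
D\le\deff^\circ(v'+\bar v)\le2ts^2/\lambda^2+1 .
\]
Let $w=\frac13\sum_bv(b)(\one_{(o,b)}+\one_{(b,o)}+\one_{(b,b)})$ and
$x=(o,o)$. For the features $(\varphi_a^\circ,\varphi_b^\circ)$, we have
$(\varphi_a^\circ,\varphi_b^\circ)^{\otimes2}\preceq
2\operatorname{diag}((\varphi_a^\circ)^{\otimes2},(\varphi_b^\circ)^{\otimes2})$.
It follows that
$V_w\preceq\frac43\operatorname{diag}(V_{\bar v}^\circ,V_{\bar v}^\circ)$, so
$\sigma_w\ge\sqrt3s/2$ on $\supp w$.

Every $h\in\Hk$ satisfies $h(x)=h(o,b)+h(b,o)-h(b,b)$. Averaging over $b$ with
weights $v(b)/t$ gives
\[
|h(x)|\le\frac3t\sum_zw(z)|h(z)|\le\frac{3\lambda}{\sqrt t}\|h\|_{V_w}.
\]
Hence $\sigma_w(x)\le3\lambda/\sqrt t\le1$. The prediction weights satisfy
$\sigma_w^2(x)=2-\sum_z\omega(z)k(x,z)$, and $|k|\le2$, so $\|\omega\|_1\ge1/2$.
By \eqref{eq:lebesgue},
\[
\Lambda(w,x)\ge\frac12\cdot\frac{\sqrt3s}2\cdot\frac{\sqrt t}{3\lambda}
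\ge\sqrt{\frac{D-1}{96}} .
\]

(iii) Given the value of the process at $z$, its values to the left and to the
right of $z$ are independent. The likelihood of noisy point observations
factorizes over the two sides, so the posterior is also Markov. Thus
$r_w(x,z')=r_w(x,z)r_w(z,z')$ whenever $z$ lies between $x$ and $z'$.

Let $z_1<z_2<\cdots$ be the design points in $[x,\infty)$. Put $r_i=r_w(x,z_i)$
and $T_i=\sum_{j\ge i}\ell_w(z_j)r_j^2$. By \eqref{eq:energy},
$T_i=r_i^2\sum_{j\ge i}\ell_w(z_j)r_w(z_i,z_j)^2\le r_i^2$. Omitting the terms
with $r_i=0$, we get
\[
\sum_i\ell_w(z_i)|r_i|=\sum_i\frac{T_i-T_{i+1}}{|r_i|}
\le\sum_i\frac{T_i-T_{i+1}}{\sqrt{T_i}}\le2\sqrt{T_1}.
\]
The points to the left of $x$ contribute at most $2\sqrt{T_1'}$ in the same way,
and $T_1+T_1'\le1$ by \eqref{eq:energy}. The total is at most $2\sqrt2$.

(iv) Let $m=\lfloor\sqrt{t/(3\lambda^2)}\rfloor$, which we may assume is
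positive, and put $q=e^{-1/m}$. Set all but the first two coordinates to zero,
take $x=0$, and consider the staircase
\[
z_{2j}=\Big(\frac jm,1-\frac jm\Big)\quad(0\le j\le m),\qquad
z_{2j+1}=\Big(\frac{j+1}m,1-\frac jm\Big)\quad(0\le j<m).
\]
Give each point the weight $\lambda^2m$, so that $|w|\le t$. Then
$K_{ij}=q^{|i-j|}$, $k(x,z_{2j})=e^{-1}$ and $k(x,z_{2j+1})=qe^{-1}$. The matrix
$(1-q^2)K^{-1}$ is tridiagonal, with off-diagonal entries $-q$ and diagonal
$(1,1+q^2,\ldots,1+q^2,1)$. Consequently,
$(K^{-1}\mathbf k(x))_{2j}=e^{-1}$ for every $j$, and the absolute row and
column sums of $K^{-1}$ are at most $(1+q)/(1-q)\le3m$.

The prediction weights solve $(I+K^{-1}/m)\omega=K^{-1}\mathbf k(x)$, so
$\|\omega\|_1\ge m/(4e)$. The posterior covariance matrix of the design points is
\begin{equation}
\label{eq:ou-variance}
(K^{-1}+mI)^{-1}\succeq\frac1{4m}I .
\end{equation}
Since $\sigma_w(x)\le1$, formula \eqref{eq:lebesgue} gives
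$\Lambda(w,x)\ge\sqrt m/(8e)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(a) For both kernels, subadditivity gives
$\gamma_n\le2\gamma_n^\circ+\log(1+n/\lambda^2)\le3\gamma_n^\circ$ for large $n$.
Propositions~\ref{prop:compare} and \ref{prop:examples} give
$\Lambda_{n/10}\ge c\sqrt{\gamma_n^\circ}$, with $c$ depending only on $\beta$
and $c_2/c_1$. This exceeds $1200\sqrt{\log n}$ for large $n$. The lower bound
now follows from Corollary~\ref{cor:minimax}, and the upper bound from
Theorem~\ref{thm:self}.

(b) The estimate \eqref{eq:ou-variance} also applies to $m+1$ points with
spacing $1/m$ on a coordinate axis, each with weight $\lambda^2m$. Each of these
points has leverage at least $1/4$. Hence $D_n\gtrsim\sqrt n$ for every
$d\ge1$, and $\gamma_n\gtrsim\sqrt n$ by Proposition~\ref{prop:compare}.

For the converse, on $[-1,1]$ we have
$e^{-|u|}=\sum_{l\in\mathbb Z}a_le^{\mathrm i\pi lu}$ with
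$a_l=(1-(-1)^l/e)/(1+\pi^2l^2)>0$. This expresses $K_n$ as a sum of rank-one
matrices indexed by $l\in\mathbb Z^d$, with traces $n\prod_ja_{l_j}$. Use
subadditivity and $\log(1+u)\le u^p/p$ with $p=1/2+1/\log n\le1$ to obtain
\[
\gamma_n\le\sum_{l\in\mathbb Z^d}\log\Big(1+\frac n{\lambda^2}\prod_ja_{l_j}\Big)
\le2\Big(\frac n{\lambda^2}\Big)^p\Big(\sum_{l\in\mathbb Z}a_l^p\Big)^d
=O(\sqrt n\log^dn).
\]
For $d=1$, the kernel is the covariance of an Ornstein--Uhlenbeck process, so
Proposition~\ref{prop:examples}(iii) and Theorem~\ref{thm:upper} apply. For
$d\ge2$, combine Proposition~\ref{prop:examples}(iv),
Corollary~\ref{cor:minimax} and Theorem~\ref{thm:self}.

(c) The case $\alpha=0$ is part (b) with $d=1$. For $\alpha>0$, take the kernel
of \citet{hu2026tight} with $s=1/(4\alpha)\ge1$. Its information gain is of
order $n^{2\alpha}\le\sqrt n$, and its correlated leverage is of order
$n^\alpha$ by Propositions~\ref{prop:compare} and \ref{prop:examples}(i). Add to
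its domain a disjoint unit segment carrying the kernel $e^{-|u-u'|}$, and set
the covariance between the two pieces to zero. The resulting kernel satisfies
Assumption~\ref{ass:kernel}. Its information gain lies between the maximum and
the sum of the gains of the pieces, so it is $\widetilde\Theta(\sqrt n)$.
Posterior correlations between the pieces vanish, so its correlated leverage is
the larger of the two, which is of order $n^\alpha$.
Corollary~\ref{cor:minimax} completes the proof.
\end{proof}

\end{document}
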